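# Exact step-size thresholds for strong convergence of alternating resolvents of linear operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** By von Neumann's theorem, alternating projections onto two closed subspaces converge strongly. So do alternating resolvents of two linear maximal monotone operators with constant steps. We determine how much freedom in the steps $\beta_n,\gamma_n$ this result tolerates. Let $\omega_n\ge1$ be nondecreasing, and consider steps that are bounded away from zero, are comparable to each other, and satisfy
$$\beta_n=O(\omega_n^2),\qquad \sum_{k\le n}(\gamma_k-\beta_k)^2/\beta_k=O(\omega_n\log^2n).$$
Strong convergence holds for all such steps and all linear operators if and only if $\sum 1/(n\omega_n\log n)=\infty$. For equal steps the same criterion governs odd nonlinear operators. Strong convergence can fail for compact skew-adjoint operators with $\beta_n=1$ and $\gamma_n\downarrow1$. If $\beta_n=1$ and the $\gamma_n$ are nonconstant i.i.d. variables in a compact subinterval of $(0,\infty)$, then almost surely it fails for some pair of linear operators depending on the steps.

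*MSC:* 47H05, 47J25, 47H09.

*Keywords:* Alternating resolvents; von Neumann's theorem; strong convergence; variable step sizes; Rudin–Shapiro polynomials.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $A$ and $B$ are maximal monotone operators in $H$, and $F:=A^{-1}(0)\cap B^{-1}(0)$. We write $J^A_\beta=(I+\beta A)^{-1}$. An operator, possibly multivalued, is *linear* if its graph is a linear subspace, and *odd* if its graph is symmetric about the origin. If $A$ and $B$ are odd, then $0\in F$. Every resolvent of the normal cone $N_K$ of a closed convex set $K$ equals the projection $P_K$, and $N_K$ is linear when $K$ is a subspace.

We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on the fixed data but not on the running indices. The Hilbert–Schmidt product and norm are denoted by $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$.

Von Neumann [1] proved that alternating projections onto two closed subspaces converge strongly to the projection of the starting point onto their intersection. For intersecting closed convex sets the convergence can be merely weak, by Hundal's example [2]. Alternating resolvents with a constant step were studied by Bauschke, Combettes and Reich [3]. Boikanyo and Moroşanu [4] allowed variable steps and errors. Up to indexing, their method is
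$$x_{2n-1}=J^A_{\beta_n}(x_{2n-2}+e_n),\qquad x_{2n}=J^B_{\gamma_n}(x_{2n-1}+e'_n),\qquad n\ge1. \tag{1}$$
We always assume that
$$\inf\beta_n>0,\qquad \inf\gamma_n>0,\qquad \sum(\|e_n\|+\|e'_n\|)<\infty, \tag{2}$$
and we call $(x_n)$ *exact* if all errors vanish. By [4, Theorem 1], if (2) holds and $F\ne\emptyset$, then $(x_n)$ converges weakly to a point of $F$. To obtain strong convergence without compactness or strong monotonicity, the method is modified in [4] by an anchoring term.

Does von Neumann's theorem itself hold for (1)? The known results suggest that it might. For one linear operator, Brézis and Lions [5] proved strong convergence whenever $\sum\beta_n^2=\infty$. For two odd operators and constant steps, it follows from the theorem of Baillon, Bruck and Reich [6] on odd averaged maps. Bartz, Bauschke and Gao [7] extended the linear case of [6] to variable relaxations of a single map. Ando, Miyamoto and Ozawa [8] proved strong convergence of the products of a decreasing sequence of positive contractions. The divergent products of Paszkiewicz [9] and of Kopecká and Müller [10] use at least three projections, in an order far from cyclic.

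We show that the answer is negative, and we locate the point of failure. Let $\omega_n\ge1$ be nondecreasing. Call the steps *$\omega$-admissible* if $\gamma_n/\beta_n$ is bounded and bounded away from zero, and
$$\beta_n=O(\omega_n^2),\qquad \sum_{k\le n}\frac{(\gamma_k-\beta_k)^2}{\beta_k}=O(\omega_n\log^2 n). \tag{3}$$
The first bound limits the size of the steps and the second their mismatch. We prove that von Neumann's theorem holds for all linear operators and all $\omega$-admissible steps exactly when
$$\sum_{n\ge2}\frac1{n\,\omega_n\log n}=\infty. \tag{4}$$
Sufficiency is Theorem 1. If (4) fails, either the mismatch alone or the size alone can destroy strong convergence (Theorems 3 and 4). Theorem 2 treats odd nonlinear operators with nearly equal steps. Theorem 5 shows that randomly chosen bounded steps also admit counterexamples. Sections 4 and 5 concern even convex functions and variational inequalities.

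## 2. Preliminary lemmas

The first lemma is a standard way of removing the errors.

**Lemma 1.** *Suppose that, for every $n_0\ge0$, all exact sequences with steps $(\beta_{n+n_0},\gamma_{n+n_0})$ converge strongly. Then every sequence satisfying (1) and (2) converges strongly.*

**Proof.** The exact sequence restarted from $x_{2n_0}$ stays within $\sum_{n>n_0}(\|e_n\|+\|e'_n\|)$ of the given one. Hence the given one is Cauchy. □

The hypotheses of our convergence theorems survive such shifts, with $\omega_{n+n_0}$ in place of $\omega_n$. So it is enough to prove them for exact sequences. After multiplying both operators by a constant, we may also assume in their proofs that $\beta_n,\gamma_n\ge1$.

For an exact sequence we use the notation
$$y_n=x_{2n-1},\quad z_n=x_{2n},\quad a_n=\frac{z_{n-1}-y_n}{\beta_n}\in Ay_n,\quad b_n=\frac{y_n-z_n}{\gamma_n}\in Bz_n.$$
Expanding squares gives
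$$d_n:=\|z_{n-1}\|^2-\|z_n\|^2=\beta_n^2\|a_n\|^2+\gamma_n^2\|b_n\|^2+2\beta_n\langle a_n,y_n\rangle+2\gamma_n\langle b_n,z_n\rangle. \tag{5}$$
If $0\in F$, all four terms are nonnegative. Then $\sum d_n<\infty$, $\|z_n-z_{n-1}\|^2\le2d_n$, $y_n-z_n\to0$, and $r:=\lim\|z_n\|$ exists.

**Lemma 2.** *(i) Let $m_k\ge2$ be integers such that $\log m_{k+1}/\log m_k$ tends to a finite limit $c>1$. Then (4) holds if and only if $\sum1/\omega_{m_k}=\infty$.*

*(ii) Assume (4), let $d_n\ge0$ be any summable sequence, and put*
$$\varepsilon_m=\frac1{\log m}+\sum_{m<n\le m^{16}}d_n .$$
*Then $\liminf_m\omega_{m^{16}}\varepsilon_m=0$.*

**Proof.** The sum of $1/(n\log n)$ over $m_k<n\le m_{k+1}$ tends to $\log c$. Since $\omega_n$ is monotone, (i) follows. For $m_k=2^{16^k}$ we have $\sum\varepsilon_{m_k}<\infty$ and $\sum1/\omega_{m_{k+1}}=\infty$, which gives (ii). □

As in [2,9,10], our counterexamples carry the iterates along an orthonormal sequence.

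**Lemma 3.** *Let $U_1,U_2,\dots$ be linear nonexpansive operators with dense range, and let $(h_k)$ be orthonormal. If $\sum\|U_kh_k-h_{k+1}\|<\infty$, then $U_k\cdots U_1x$ fails to converge strongly for some $x$.*

**Proof.** Choose $k_0$ such that the sum over $k\ge k_0$ is less than $1/4$. Choose $x$ with $\|U_{k_0-1}\cdots U_1x-h_{k_0}\|<1/4$. Then $U_k\cdots U_1x$ is within $1/2$ of $h_{k+1}$ for all $k\ge k_0$. □

The density hypothesis will be automatic. If $A$ is linear, maximal monotone and single valued, then $\langle J^A_\beta v,v\rangle\ge\|J^A_\beta v\|^2>0$ for $v\ne0$. So $J^A_\beta$ has dense range, and so does its compression to any closed subspace.

**Lemma 4** (see [11]). *A densely defined linear operator $A_0$ with $\langle A_0x,x\rangle=0$ on its domain has a single valued linear maximal monotone extension.*

**Proof.** Extend the isometry $x+A_0x\mapsto x-A_0x$ to a linear contraction $U$ of $H$. Then $(I+U)/2$ is the resolvent of a linear maximal monotone extension $A$. Monotonicity and linearity give $A0\perp D(A)$, so $A$ is single valued. □

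## 3. Main results

**Theorem 1.** *Let $A$ and $B$ be linear maximal monotone operators. Assume (2) and (4), and let the steps be $\omega$-admissible. Then the sequence (1) converges strongly to a point of $F$. If it is exact, its limit is $P_Fx_0$.*

The proof uses the projection onto the leading singular vectors of a long piece of the orbit. This projection almost annihilates the first point and almost fixes the last. Monotonicity will show that the norm of the projected orbit can hardly have grown in between.

**Proof.** The exact iteration is linear and nonexpansive, and it fixes $F$. It therefore suffices to prove $r=0$ for starting points
$$z_0=(I-J^A_1)^*p+(I-J^B_1)^*q,\qquad p,q\in H,$$
since these are dense in $F^\perp$. We have $\|z_n-J_1^Bz_n\|\le\|b_n\|$ and $\|z_n-J^A_1z_n\|\le\|z_n-y_n\|+\|a_n\|$. Hence
$$\langle z_0,z_n\rangle^2\lesssim d_n. \tag{6}$$

Write $\omega=\omega_{m^{16}}$ and $\varepsilon=\varepsilon_m$. By Lemma 2 we may let $m\to\infty$ along a sequence on which $\omega\varepsilon\to0$. In particular, $\omega\le\log m$ eventually.

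Among the $m^5$ consecutive blocks of $m^5$ integers following $m$, there is a block $\mathcal I$ with $\sum_{\mathcal I}d_n\le\varepsilon m^{-5}$. Let $N=\max\mathcal I\le m^{16}$. By the Cauchy–Schwarz inequality,
$$\|z_n-z_N\|^2\le2\varepsilon\qquad(n\in\mathcal I). \tag{7}$$

*Step 1: the projections.* Let $(\iota_n)$ be the standard basis of $\mathbb R^N$. Define $Y,Z,\mathsf A,\mathsf B:\mathbb R^N\to H$ by sending $\iota_n$ to $\sqrt{\beta_n}$ times $y_n,z_n,a_n,b_n$, respectively. Linearity gives $\mathsf Ac\in A(Yc)$ and $\mathsf Bc\in B(Zc)$, so
$$\langle\mathsf Ac,Yc\rangle\ge0,\qquad\langle\mathsf Bc,Zc\rangle\ge0\qquad(c\in\mathbb R^N). \tag{8}$$
In particular, $S=\frac12(\mathsf B^*Z+Z^*\mathsf B)$ is positive semidefinite.

Take a singular value decomposition $Z\phi_i=s_iv_i$. Here $(\phi_i)$ is an orthonormal basis of $\mathbb R^N$, and the $v_i$ with $s_i>0$ are orthonormal. For $\rho\in[m,m^2]$, let $\Pi=\Pi_\rho$ and $P=P_\rho$ be the projections onto the spans of the $\phi_i$ and of the $v_i$, respectively, with $s_i>\rho$. Then $PZ=Z\Pi$ and $\|(I-P)Z\|\le\rho$.

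By (3) and (6), $\rho\|Pz_0\|\le\|Z^*z_0\|\lesssim\omega$. The mean of the $z_n$ over $\mathcal I$ has the form $Zc$ with $\|c\|\le m^{-5/2}$. So (7) gives $\|(I-P)z_N\|\le\sqrt{2\varepsilon}+m^{-1/2}$. Uniformly in $\rho$, therefore,
$$\|Pz_0\|\to0,\qquad\|Pz_N\|\to r. \tag{9}$$

*Step 2: the first $m$ iterations are negligible.* We have $\|\Pi\iota_n\|\le\|Z\iota_n\|/\rho\lesssim\omega/m$. If an operator $X$ on $\mathbb R^N$ satisfies $\|X\iota_n\|\lesssim\sqrt{d_n}$, it follows that
$$\|X\Pi\|_2\le\Big(\sum_{m<n\le N}\|X\iota_n\|^2\Big)^{1/2}+\sum_{n\le m}\|X\iota_n\|\,\|\Pi\iota_n\|\lesssim\sqrt\varepsilon+\frac{\omega}{\sqrt m}\lesssim\sqrt\varepsilon .$$
By (5) and admissibility, this applies to $\mathsf A$, $\mathsf B$, $S^{1/2}$ and $(Z-Y)/\omega$. Thus
$$\|\mathsf A\Pi\|_2+\|\mathsf B\Pi\|_2+\|S^{1/2}\Pi\|_2\lesssim\sqrt\varepsilon,\qquad\|(Z-Y)\Pi\|_2\lesssim\omega\sqrt\varepsilon. \tag{10}$$
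Also $\|S^{1/2}\|_2^2\lesssim\sum d_n\lesssim1$.

*Step 3: growth of the projected orbit.* Let $D=\operatorname{diag}(\gamma_n/\beta_n-1)$, so that $\|D\|\lesssim1$. Convexity of $\|P\cdot\|^2$ gives
$$\tfrac12\big(\|Pz_N\|^2-\|Pz_0\|^2\big)\le-\sum_{n\le N}\langle\beta_na_n+\gamma_nb_n,Pz_n\rangle=-\langle\mathsf A+\mathsf B+\mathsf BD,Z\Pi\rangle_2. \tag{11}$$
By (8) and (10),
$$\langle\mathsf B,Z\Pi\rangle_2\ge0,\qquad\langle\mathsf A,Z\Pi\rangle_2\ge\langle\mathsf A\Pi,(Z-Y)\Pi\rangle_2\ge-C\omega\varepsilon .$$
Put $\Pi'=I-\Pi$. Since $\Pi D\Pi$ is symmetric and $\mathsf B^*Z=2S-Z^*\mathsf B$, the remaining term is
$$\langle\mathsf BD,Z\Pi\rangle_2=\operatorname{tr}(D\mathsf B^*Z\Pi)=\operatorname{tr}\big(D(\Pi+2\Pi')S\Pi\big)-R(\rho),$$
where
$$R(\rho)=\operatorname{tr}(D\Pi'Z^*\mathsf B\Pi)=\sum_{0<s_j\le\rho<s_i}s_j\langle\mathsf B\phi_i,v_j\rangle\langle D\phi_i,\phi_j\rangle .$$
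The trace containing $S$ is at most $2\|D\|\,\|S^{1/2}\|_2\|S^{1/2}\Pi\|_2\lesssim\sqrt\varepsilon$ in absolute value. So (9) and (11) give, uniformly in $\rho$,
$$r^2\le2|R(\rho)|+o(1). \tag{12}$$

*Step 4: choice of $\rho$.* If $0<s_j<s_i$, then $s_j\int_{s_j}^{s_i}d\rho/\rho\le s_i$. By Bessel's inequality,
$$\int_m^{m^2}|R(\rho)|\,\frac{d\rho}\rho\le\sum_{s_i>m}s_i\|\mathsf B\phi_i\|\,\|D\phi_i\|\le\|\mathsf B\Pi_m\|_2\,\|DZ^*\|_2 .$$
By (3),
$$\|DZ^*\|_2^2=\sum_{n\le N}\frac{(\gamma_n-\beta_n)^2}{\beta_n}\|z_n\|^2\lesssim\omega\log^2m .$$
Since $\int_m^{m^2}d\rho/\rho=\log m$, some $\rho$ satisfies $|R(\rho)|\lesssim\sqrt{\omega\varepsilon}$. Now (12) yields $r=0$. □

**Remark 1.** Replacing $B$ by $\theta B$ allows $\gamma_n/\theta$ in place of $\gamma_n$, for any $\theta>0$. Taking $\omega_n=1$, we obtain strong convergence for linear operators and bounded steps with $\gamma_n/\beta_n=\theta+O(\sqrt{\log n/n})$.

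For nonlinear operators we adapt the classical device (see [5,6]) of comparing an orbit with the negative of its time shift. The shift is averaged over a range supplied by Lemma 2.

**Theorem 2.** *Let $A$ and $B$ be odd maximal monotone operators. Assume (2) and $\sum(\beta_n/\gamma_n-1)^2<\infty$. Suppose that either*

*(a) $\beta_n=O(\omega_n^2)$ and (4) holds, or*

*(b) $(\beta_n)$ is nondecreasing and $\beta_{2n}=O(\beta_n)$.*

*Then the sequence (1) converges strongly to a point of $F$.*

**Proof.** An exact sequence satisfies $z_n=J^B_{\beta_n}(y_n+(\beta_n-\gamma_n)b_n)$, and $\|(\beta_n-\gamma_n)b_n\|\le|\beta_n/\gamma_n-1|\sqrt{d_n}$ is summable. By Lemma 1 we may therefore assume that $\gamma_n=\beta_n\ge1$ and that the sequence is exact. Let $p$ be its weak limit. It suffices to show that $r\le\|p\|$.

Put $t_n=\beta_1+\dots+\beta_n$, and let $u$ be the piecewise affine curve with $u(t_n)=z_n$. On $(t_{n-1},t_n]$ put $\lambda=\beta_n$ and $\mu=d_n/\beta_n$, so that $\int_0^\infty\mu<\infty$. Inside this interval,
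$$u'=-(a_n+b_n),\qquad\|a_n\|,\|b_n\|\le\sqrt{\mu/\lambda},\qquad\|u-y_n\|,\|u-z_n\|\le2\sqrt{\lambda\mu}.$$
Oddness gives $\langle a_i+a_j,y_i+y_j\rangle\ge0$ and $\langle b_i+b_j,z_i+z_j\rangle\ge0$. Hence, for $t=s+\tau$ with $\tau$ fixed,
$$\frac d{ds}\|u(s)+u(t)\|^2\le C\Big(\mu(s)+\mu(t)+\kappa(s,t)\sqrt{\mu(s)\mu(t)}\Big)\quad\text{a.e.}, \tag{13}$$
where $\kappa(s,t)=\sqrt{\lambda(s)/\lambda(t)}+\sqrt{\lambda(t)/\lambda(s)}$.

Let $L=m^2$. Choose $[s_1,s_1+2L]\subset[L^2,3L^2]$ on which the integral of $\mu$ is at most $L^{-1}\int_{L^2}^\infty\mu$. Since $\|u'\|^2\le4\mu$, the oscillation of $u$ on this interval tends to zero as $m\to\infty$. So $\|u(s_1)+u(s_1+\tau)\|\to2r$ uniformly for $\tau\in[L,2L]$.

Fix $s_0$. Integrating (13) from $s_0$ to $s_1$ and averaging in $\tau$, we get
$$4r^2\le\frac1L\int_L^{2L}\|u(s_0)+u(s_0+\tau)\|^2d\tau+C\int_{s_0}^\infty\mu+CE_m+o(1), \tag{14}$$
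where
$$E_m=\frac1L\int_L^{2L}\!\!\int_0^{s_1}\kappa(s,s+\tau)\sqrt{\mu(s)\mu(s+\tau)}\,ds\,d\tau .$$

In case (a), only indices $n\le m^{16}$ occur, so $\kappa\lesssim\omega_{m^{16}}$. Splitting at $s=m$ and using the Cauchy–Schwarz inequality gives
$$E_m\lesssim\omega_{m^{16}}\Big(m^{-1/2}+\int_m^{m^{16}}\mu\Big).$$
Lemma 2, applied to the numbers $\int_{n-1}^n\mu$, shows that $\liminf E_m=0$.

In case (b), $t_{3n}\ge3t_n$, and so $\lambda(3t)\lesssim\lambda(t)$. The range $s\ge L$ therefore contributes $O(\int_L^\infty\mu)$ to $E_m$. Let $L\in(t_{n-1},t_n]$. For large $m$ we have $n\beta_n\lesssim t_{n-1}\le L$. On the range $s\le L$ we use
$$\kappa\lesssim\sqrt{\beta_n/\lambda(s)},\qquad\int_0^L\sqrt{\mu/\lambda}\le\sum_{k\le n}\sqrt{d_k}\lesssim\sqrt n .$$
This range contributes at most $C\sqrt{n\beta_n/L}\,(\int_L^\infty\mu)^{1/2}$. Thus $E_m\to0$.

In both cases (14) yields
$$4r^2\le\|u(s_0)\|^2+2\langle u(s_0),p\rangle+r^2+C\int_{s_0}^\infty\mu .$$
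Letting $s_0\to\infty$, we obtain $r\le\|p\|$. □

We turn to the necessity of (4), beginning with the mismatch of the steps.

**Theorem 3.** *Suppose that (4) fails. There are compact skew-adjoint operators $A,B$ on $\ell^2$ and steps $\beta_n=1$, $\gamma_n\downarrow1$, with $(\gamma_n-1)^2=O(\omega_n\log n/n)$, for which some exact sequence does not converge strongly. These steps are $\omega$-admissible.*

**Proof.** By condensation, $\sum1/((j+1)\omega_{2^j})<\infty$. Put
$$L_j=\min_{0\le i\le j}(3/2)^{j-i}(i+1)\omega_{2^i}.$$
Then $L_j\le(j+1)\omega_{2^j}$ and $L_j\le L_{j+1}\le\frac32L_j$. Bounding $1/L_j$ by the sum of the reciprocals of the terms in the minimum, we see that $\sum1/L_j<\infty$.

Let $\delta_j=(2^{-j}L_j)^{1/2}$ and $g_j=1+\delta_j$, and set $\gamma_n=g_j$ for $2^j\le n<2^{j+1}$. Then $1/\sqrt2\le\delta_{j+1}/\delta_j\le\sqrt3/2$, and the steps have the stated properties.

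Let $(f_i)$ be the standard basis of $\ell^2$. Define $R_if_i=f_{i+1}$ and $R_if_{i+1}=-f_i$, with $R_i=0$ on the other basis vectors. For $j\ge1$, determine affine functions $\ell_i(\gamma)=p_i+q_i\gamma$, $i=2j,2j+1$, by
$$\ell_{2j}(g_j)=\ell_{2j+1}(g_j)=\frac{\pi}{2^j\sqrt2},\qquad\ell_{2j}(g_{j-1})=\ell_{2j+1}(g_{j+1})=0 .$$
Their coefficients are $O(\alpha_j)$, where $\alpha_j=2^{-j}/\delta_j=(2^jL_j)^{-1/2}$. Hence
$$A=\sum_{i\ge2}p_iR_i,\qquad B=\sum_{i\ge2}q_iR_i$$
are compact and skew-adjoint.

In $G=A+g_jB$, the coefficients of $R_{2j-1}$ and $R_{2j+2}$ vanish. So $G$ preserves $E_j=\operatorname{span}(f_{2j},f_{2j+1},f_{2j+2})$. On this space it generates a rotation about $f_{2j}+f_{2j+2}$ with angular speed $2^{-j}\pi$. Consequently $e^{-2^jG}f_{2j}=f_{2j+2}$.

For a unit vector $x\in E_j$, the vectors $A^2x$, $BAx$, $B^2x$ and $G^2x$ have norm $O(\alpha_j^2)$, because neighbouring $\alpha_j$ are comparable. Thus both $J^B_{g_j}J^A_1x$ and $e^{-G}x$ equal $x-Gx+O(\alpha_j^2)$. Telescoping gives
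$$\big\|(J^B_{g_j}J^A_1)^{2^j}f_{2j}-f_{2j+2}\big\|\lesssim2^j\alpha_j^2=1/L_j .$$
Lemma 3 completes the proof. □

**Remark 2.** These steps have bounded variation, so they satisfy the step hypotheses of [4, Theorems 2 and 3]. The anchoring term in those theorems therefore cannot be dropped even for compact linear operators.

For equal steps the construction is different. A short pulse is spread by delay lines into a long train of pulses with signs $\pm$, and the steps are used to remove the signs. The spreading device comes from signal processing, where it generates the complementary sequences of Golay, Rudin and Shapiro [12,13].

**Theorem 4.** *Suppose that (4) fails. There are a linear maximal monotone operator $A$ in a separable Hilbert space, a closed subspace $V$, and steps $\beta_n=\gamma_n\in[1,\omega_n^2]$ such that, with $B=N_V$, some exact sequence does not converge strongly.*

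**Proof.** *Step 1: the network.* Put $p_1=100$, $q_k=\lfloor p_k/100\rfloor$ and $p_{k+1}=p_k+q_k$. Let $T_k=2^{p_k}$ and $N_k=2^{q_k}$. Then
$$T_{k+1}=N_kT_k,\qquad N_k^{100}\le T_k<(2N_k)^{100},\qquad\log T_{k+1}/\log T_k\to1.01 .$$
Let $m_k$ be the largest power of $2$ not exceeding $\min(\omega_{T_k},k^2)$. Then $m_k^2$ divides $T_k$, and $\sum1/m_k<\infty$ by Lemma 2. We omit the index $k$ when it is fixed.

A *section* is a pair of intervals, called its channels. We arrange infinitely many sections in a row. Let $V$ be the Hilbert sum of the complex $L^2$ spaces of all the channels, regarded as a real Hilbert space.

For a function $f$ that is continuous on each channel, and a junction of two consecutive sections, let $f^-\in\mathbb C^2$ be its values at the right ends of the earlier section. Let $f^+\in\mathbb C^2$ be its values at the left ends of the later one. A junction marked $M$ carries the condition
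$$f^+=Mf^-,\qquad M=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
A junction marked $\star$ is called a *gate*. The row consists of stages $k=1,2,\dots$. With channel lengths measured in units of $T$, stage $k$ is
$$(1,1)\ M\ (1,1+2^0)\ M\ (1,1+2^1)\ M\cdots(1,1+2^{q-1})\ M\ (N,2N)\ \star\ (2N,N)\ M. \tag{15}$$
Let $h_k$ equal $T^{-1/2}$ on the first channel of the first section of stage $k$, and zero elsewhere. These vectors are orthonormal.

*Step 2: the operator.* Let $H=V\oplus\ell^2(\mathbb N;\mathbb C^2)$, with one extra coordinate $w_k$ for each gate. The domain of $A_0$ consists of the pairs $(f,w)$ such that:

- $f$ is of class $H^1$ on every channel and vanishes on all but finitely many;
- $f$ vanishes at the left ends of the very first section and satisfies the conditions marked $M$;
- $w_k=\sqrt{m_k/2}\,(f^++f^-)$ at the $k$th gate.

This domain is dense, since end values can be altered by functions of arbitrarily small $L^2$ norm. Define $A_0(f,w)=(f',\tilde w)$, where $\tilde w_k=(f^+-f^-)/\sqrt{2m_k}$ at the $k$th gate. Since $M$ is unitary,
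$$\langle f',f\rangle=\tfrac12\sum_{\text{gates}}(|f^-|^2-|f^+|^2)=-\langle\tilde w,w\rangle .$$
Let $A$ be an extension of $A_0$ given by Lemma 4. Solving $w_k+\lambda\tilde w_k=0$, we find that for $(f,w)\in D(A_0)$,
$$P_VJ^A_\lambda(f+\lambda f')=f\quad\text{if}\quad f^+=\frac{\lambda-m_k}{\lambda+m_k}f^-\ \text{ at the $k$th gate, for every }k. \tag{16}$$
The factor in (16) equals $\varrho:=(m-1)/(m+1)$ for $\lambda=m^2$, and $-\varrho$ for $\lambda=1$.

*Step 3: transport through one stage.* Choose $\psi\in C_c^\infty(0,T)$, symmetric about $T/2$, with
$$0\le\psi\le T^{-1/2},\qquad\|\psi-T^{-1/2}\|_{L^2(0,T)}\le N^{-1/2},\qquad\|\psi^{(i)}\|_{L^2}\lesssim(N/T)^i\quad(i=1,2). \tag{17}$$
At time $0$ place $\psi$ on the channel supporting $h_k$. Let it move to the right with unit speed, obeying the junction conditions. Write $\zeta$ for delay by $T$. A channel of length $\ell T$ multiplies the signal entering it, viewed as a function of time, by $\zeta^\ell$.

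The Rudin–Shapiro polynomials are defined by $\mathsf P_0=\mathsf Q_0=1$ and
$$\mathsf P_{i+1}=\mathsf P_i+\zeta^{2^i}\mathsf Q_i,\qquad\mathsf Q_{i+1}=\mathsf P_i-\zeta^{2^i}\mathsf Q_i .$$
Both $\mathsf P_q$ and $\mathsf Q_q$ have degree $N-1$, and all their coefficients are $\pm1$. By (15), the signal arriving at the gate is
$$(2N)^{-1/2}\zeta^{q+N}(\mathsf P_q\psi,\ \zeta^N\mathsf Q_q\psi).$$
So during each time cell $(iT,(i+1)T]$ at most one pulse reaches the gate.

Fill a cell with steps of size $m^2$ if a positive pulse reaches the gate during it. Fill every other cell with steps of size $1$. Let the gate act by the corresponding factor $\pm\varrho$ from (16). With $\mathsf R=1+\zeta+\dots+\zeta^{N-1}$, the signal leaving the gate is
$$\varrho(2N)^{-1/2}\zeta^{q+N}(\mathsf R\psi,\ \zeta^N\mathsf R\psi).$$
The signal entering the next stage is then $\varrho N^{-1/2}\zeta^{q+3N}(\mathsf R\psi,0)$.

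End the stage at time $\tau=(q+4N)T\le5NT$, and let $u(t)\in V$ be the state at time $t$. Then $u(\tau)$ consists of $N$ adjacent copies of $\varrho N^{-1/2}\psi$ on the channel supporting $h_{k+1}$. Hence
$$\|u(0)-h_k\|\le N^{-1/2},\qquad\|u(\tau)-h_{k+1}\|\le N^{-1/2}+2/m. \tag{18}$$

*Step 4: comparison with the iteration.* List the steps of all the stages in order, and call them $\beta_n$. The first cell of stage $k$ contains $T_k$ unit steps. So the steps of size $m_k^2$ in this stage have index $n>T_k$, and $1\le\beta_n\le\omega_n^2$ for all $n$.

The gate factor changes only at times near which the signal at the gate vanishes. Thus $u$ is smooth in $t$, and $\partial_tu=-\partial_su$ on each channel. Moreover, $\partial_t^2u$ is the solution starting from $\psi''$. No junction increases the norm, so $\|\partial_t^2u\|\le\|\psi''\|$.

If a step of size $\lambda$ ends at time $t$, then (16) applies to $f=u(t)$. Therefore
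$$\|P_VJ^A_\lambda u(t-\lambda)-u(t)\|\le\|u(t-\lambda)-u(t)+\lambda\partial_tu(t)\|\le\lambda^2\|\psi''\|. \tag{19}$$
Let $U_k$ be the product of the maps $P_VJ^A_{\beta_n}|_V$ over stage $k$. Summing (19) and using (17) and (18), we obtain
$$\|U_kh_k-h_{k+1}\|\lesssim N_k^{-1/2}+m_k^{-1}+k^4N_k^3/T_k .$$
This is summable, and Lemma 3 applies in $V$. □

Theorems 1–4 combine as follows.

**Corollary 1.** *For a nondecreasing sequence $\omega_n\ge1$, the following are equivalent:*

*(i) condition (4) holds;*

*(ii) in every Hilbert space, each sequence satisfying (1) and (2), with linear $A,B$ and $\omega$-admissible steps, converges strongly;*

*(iii) in every Hilbert space, each sequence satisfying (1) and (2), with odd $A,B$ and $\beta_n=\gamma_n\in[1,\omega_n^2]$, converges strongly.*

**Remark 3.** For linear operators and $c\ge0$, we obtain two sharp exponents.

- For equal steps, $\beta_n=O((\log\log n)^c)$ guarantees strong convergence if and only if $c\le2$.
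- For bounded steps, $\gamma_n-\beta_n=O(n^{-1/2}(\log n)^c)$ guarantees it if and only if $c\le1/2$.

The criterion concerns classes of steps. An individual sequence outside these classes may still be good, as Theorem 2(b) shows. Periodic steps are also good, by [6].

The steps in Theorems 3 and 4 were designed to produce a failure. Steps chosen by tossing a coin can produce one as well.

**Theorem 5.** *Let $\beta_n=1$. Let $\gamma_n$ be independent, identically distributed, nonconstant random variables with values in a compact subinterval of $(0,\infty)$. For almost every realization there are linear maximal monotone operators $A,B$ in a separable Hilbert space, depending on the realization, for which some exact sequence does not converge strongly.*

**Proof.** We keep $T$, $N$, $q$, $\psi$ and $h_k$ from the preceding proof, and put
$$T'=NT,\qquad L=N^{10}T',\qquad\Lambda=N^4L .$$
In (15), replace $(N,2N)\star(2N,N)$ by one *long section*, both of whose channels are $[0,\Lambda+T']$. There are now no gates, and we take $H=V$. Let $A_1$ be an extension of $f\mapsto f'$ given by Lemma 4, and let $\theta=\mathbb E\gamma_n$. We shall choose a bounded real function $b$, supported in the parts $[T',\Lambda]$ of the long channels, and set
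$$Bf=\mathrm ibf,\qquad A=A_1-\theta B .$$
Both operators are maximal monotone, since $B$ is bounded and skew-adjoint.

Stage $k$ consists of $(q+N)T+\Lambda+NT$ iterations, so its position in the sequence is deterministic. During the first $(q+N)T$ of them, transport carries $\psi$ into the part $[0,T']$ of the long section. On each channel the result is a function $g$ consisting of $N$ adjacent copies of $\pm(2N)^{-1/2}\psi$. During the last $NT$ iterations, transport carries the state equal to $|g|(\cdot-\Lambda)$ on both channels to within $N^{-1/2}$ of $h_{k+1}$.

In these two periods the state is supported where $b=0$. As in (19), the total discretization error is $O(N^3/T)$. It remains to choose $b$ so that the middle $\Lambda$ iterations send $g$ to $|g|(\cdot-\Lambda)$, with an error summable in $k$.

*Step 1: favourable windows.* Number the middle iterations $1,\dots,\Lambda$, and put $\xi_n=\gamma_n-\theta$. For $0\le j<N^3$ and an interval $\mathcal I$ of these indices, define
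$$\nu_j=2\pi j/T',\qquad S_j(\mathcal I)=\sum_{n\in\mathcal I}\xi_ne^{\mathrm i\nu_jn}.$$
Divide the indices into $N^4$ windows of length $L$, and allot $N$ windows to each $j$. We claim that almost surely, for all large $k$, each $j$ has an allotted window $W_j$ such that
$$|S_j(W_j)|\ge k\sqrt L,\qquad\text{and}\qquad|S_j(\mathcal I)|\le N\sqrt{|\mathcal I|}\ \text{ for all }\mathcal I. \tag{20}$$

For a given window, the real or the imaginary part of $S_j$ has variance at least $cL$, with $c>0$ fixed. By the Berry–Esseen theorem, the first inequality holds for this window with probability at least $e^{-Ck^2}-CL^{-1/2}$. For large $k$ this exceeds $N^{-1/2}$, because $\log N_k$ grows geometrically. By independence, the probability that some $j$ has no favourable window is at most $N^3e^{-\sqrt N}$.

By Hoeffding's inequality, the second requirement fails with probability at most $4N^3\Lambda^2e^{-c'N^2}$, with $c'>0$ fixed. Both bounds are summable in $k$, so the Borel–Cantelli lemma proves the claim. In the finitely many exceptional stages we put $b=0$.

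*Step 2: the function $b$.* We treat each channel separately. Let $\Theta:[0,T']\to\{0,\pi\}$ be constant on each of the $N$ cells of length $T$, with $e^{-\mathrm i\Theta}g=|g|$. Consider its partial Fourier sum
$$\Theta^\flat(\sigma)=\sum_{0\le j<N^3}\operatorname{Re}(c_je^{\mathrm i\nu_j\sigma}).$$
Parseval's identity gives $\sum|c_j|^2\lesssim1$. The $j$th Fourier coefficient of $\Theta$ is $O(N/j)$ for $j\geq1$, so the mean square of $\Theta-\Theta^\flat$ is $O(1/N)$. Since $|g|^2\le1/T'$,
$$\|e^{-\mathrm i\Theta^\flat}g-|g|\|\lesssim N^{-1/2}. \tag{21}$$

If $W_j=(w,w+L]$, choose a smooth cutoff $0\le\chi_j\le1$ supported in $[w+T',w+L]$ and equal to $1$ on $[w+2T',w+L-T']$. We can arrange that the supremum and the variation of $\chi_j^{(i)}$ are $O(T'^{-i})$ for $i\le2$. Define
$$b(s)=\sum_j\chi_j(s)\operatorname{Re}\frac{c_je^{\mathrm i\nu_js}}{S_j(W_j)},\qquad\varphi_n(\sigma)=\sum_{l=1}^n\xi_l\,b(\sigma+l)\quad(0\le\sigma\le T').$$
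The cutoffs have disjoint supports, so $|b^{(i)}|\lesssim L^{-1/2}(N^2/T)^i$ for $i\le2$.

The factor $\chi_j(\sigma+l)$ vanishes unless $l\in W_j$. On $W_j$ it equals $1$, except within $2T'$ of the ends. Summation by parts and (20) therefore give
$$|\varphi_\Lambda-\Theta^\flat|\lesssim N^3\cdot\frac{N\sqrt{T'}}{\sqrt L}=\frac1N,\qquad|\varphi_n^{(i)}|\lesssim N^4(N^2/T)^i\quad(i=1,2). \tag{22}$$

*Step 3: an approximate orbit.* Put $u_n(s)=e^{-\mathrm i\varphi_n(s-n)}g(s-n)$, extended by zero. Then $u_0=g$. By (21) and (22), $u_\Lambda$ is within $O(N^{-1/2})$ of $|g|(\cdot-\Lambda)$. By (17) and (22), $\|u_n^{(i)}\|\lesssim(N^6/T)^i$ for $i=1,2$.

We have $u_n=J^B_{\gamma_n}J^A_1\tilde u_n$, where
$$\tilde u_n=(I+A)(I+\gamma_nB)u_n=(1+\mathrm i\xi_nb+\theta\gamma_nb^2)u_n+u_n'+\mathrm i\gamma_n(bu_n)' .$$
On the other hand, $u_{n-1}(s)=v(s+1)$ with $v=e^{\mathrm i\xi_nb}u_n$. Taylor's formula gives
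$$\|\tilde u_n-u_{n-1}\|\lesssim\|b^2u_n\|+\|b'u_n\|+\|bu_n'\|+\|v''\|\lesssim\|b^2u_n\|+N^{12}T^{-3/2}.$$
Here $\|b^2u_n\|\le|c_j|^2/(k^2L)$ if $n\in W_j$, and $bu_n=0$ if $n$ lies in no $W_j$. Since $\Lambda=N^{15}T$, the errors of the middle iterations add up to $O(k^{-2}+N^{27}T^{-1/2})$.

Finally, $T\ge N^{100}$. So the product $U_k$ of all the iterations of stage $k$ satisfies
$$\|U_kh_k-h_{k+1}\|\lesssim k^{-2}+N_k^{-1/2}$$
for all large $k$. Lemma 3 completes the proof. □

## 4. The case of subdifferentials of even functions

For subdifferentials of even functions, the two step sequences need not be related at all. The proof combines Bruck's use of evenness [14] with a choice of iterates having small residual, in the spirit of Sakai [15].

**Theorem 6.** *Let $A=\partial f$ and $B=\partial g$, where $f$ and $g$ are even, proper, convex and lower semicontinuous. Assume (2) and*
$$\sum_n\frac1{\sigma_n}=\infty,\qquad\text{where }\ \sigma_n=n+\sum_{k\le n}\Big(\frac{\beta_k}{\beta_n}+\frac{\gamma_k}{\gamma_n}\Big).$$
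*Then the sequence (1) converges strongly to a common minimizer of $f$ and $g$.*

**Proof.** We may assume that the sequence is exact, with weak limit $p$, and that $f(0)=g(0)=0$. Then $f,g\ge0$, and (5) gives $\beta_nf(y_n)\le d_n$ and $\gamma_ng(z_n)\le d_n$. The subgradient inequalities, evaluated at $-y_n$ and $-z_n$, yield
$$-\langle a_k,y_n\rangle\le\langle a_k,y_k\rangle+f(y_n),\qquad-\langle b_k,z_n\rangle\le\langle b_k,z_k\rangle+g(z_n).$$
Also $\beta_k\|a_k\|\,\|y_n-z_n\|\le\sqrt{d_kd_n}$. Summing over $m<k\le n$ with the weights $\beta_k$ and $\gamma_k$, we obtain
$$\langle z_n-z_m,z_n\rangle\le\sum_{k>m}d_k+\sigma_nd_n+C\sqrt{nd_n}.$$
Since $\liminf\sigma_nd_n=0$, it follows that $r^2-\langle z_m,p\rangle\le\sum_{k>m}d_k$. Letting $m\to\infty$ gives $r\le\|p\|$. □

**Remark 4.** Under (2), the hypothesis holds if each of the two step sequences is either nondecreasing or $O(\log n)$. In particular, Theorems 3 and 5 have no analogue for nonnegative self-adjoint operators.

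## 5. An application to variational inequalities

Let $K$ be a nonempty closed convex set. Every point of $K\cap A^{-1}(0)$ solves the variational inequality $0\in Au+N_Ku$. In [4, Section 5] such points are approximated by (1) with $B=N_K$. In its exact form this is
$$z_n=P_KJ^A_{\beta_n}z_{n-1}. \tag{23}$$

**Corollary 2.** *The iteration (23) converges strongly in every Hilbert space, for every odd maximal monotone $A$, every nonempty closed convex $K=-K$, every starting point and all steps $\beta_n\in[1,\omega_n^2]$, if and only if (4) holds. For such $A$ and $K$ it also converges strongly whenever $(\beta_n)$ is positive and nondecreasing with $\beta_{2n}=O(\beta_n)$.*

**Proof.** The resolvent of $N_K$ does not depend on its parameter, so we may take $\gamma_n=\beta_n$. Apply Theorems 2 and 4. □

**Example.** Let $H=L^2(\mathbb R^2)$, and let $Au=x_1\partial_2u-x_2\partial_1u$ be the skew-adjoint generator of rotations. Let $K=\{u:|u|\le\varphi\text{ a.e.}\}$, where $\varphi\ge0$ is measurable. Then $K\cap A^{-1}(0)$ consists of the radial functions lying between the obstacles $\pm\varphi$.

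The operator $A$ is not strongly monotone, is not a subdifferential, and does not have compact resolvent. Nevertheless, (23) converges in $L^2$ to a point of $K\cap A^{-1}(0)$ for all steps with $1\le\beta_n=O((\log\log n)^2)$. It does so as well for $\beta_n=n^c$ with any $c\ge0$.
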